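# Optimal Rates for Regression by Bounded Sparse Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax expected excess squared loss of regression by $t$-sparse univariate polynomials of unrestricted degree that are bounded by 1 on $[-1,1]$, given $n\ge t$ examples in $[-1,1]^2$. The VC dimension bound of Karpinski and Werther leads to the rate $\frac tn\log(2+n/t)$. We show that the optimal rate is $\frac tn\log(2+(\log n)^{4/3}/t)$ for inputs with a bounded density, and $\frac tn\log(2+(\log n)/t)$ if the density is also bounded away from zero. For arbitrary inputs and $t\ge2$, the VC rate is optimal. One estimator with $2t$ terms attains all three rates.

## 1 Introduction

This paper is concerned with the statistical cost of not knowing the exponents of a sparse polynomial.

Karpinski and Werther [KW 89] showed that the VC dimension of the subgraphs of $t$-sparse polynomials lies between $3t$ and $4t-1$, and that the $\epsilon$-VC dimension is at most $48t-9$. Their main theorem, which answers a question of Vapnik, concludes that polynomial regression can be approximated by sparse polynomials from samples whose size does not depend on the degree. We find the optimal rate of this approximation for bounded polynomials and squared loss.

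Let $\mathcal P_t$ be the set of real polynomials with at most $t$ nonzero terms, and put
$$\mathcal F_t=\{f\in\mathcal P_t:\ |f|\le1\text{ on }[-1,1]\}.$$
We observe $n\ge2$ independent copies of a pair $(X,Y)\in[-1,1]^2$. The law of $X$ is $\mu$, and $L(f)=\mathbb E(f(X)-Y)^2$. The regression function need not be a polynomial.

**Definition 1.** The *excess risk* of an estimator $\hat f$ is $\mathbb E L(\hat f)-\inf_{f\in\mathcal F_t}L(f)$. For a set $\mathcal M$ of laws on $[-1,1]$, $\mathrm{Risk}(\mathcal M)$ is the infimum over estimators of the worst excess risk over all laws of $(X,Y)$ with $\mu\in\mathcal M$.

Fix $\kappa\ge2$ and write
$$h(d,m)=d\log(2+m/d).$$
For $t\le n$ we obtain the following orders, with constants depending only on $\kappa$.

| Class | Input laws | Order of $\mathrm{Risk}$ |
|---|---|---|
| $\mathcal M_{\rm all}$ | all laws (for $t\ge2$) | $h(t,n)/n$ |
| $\mathcal M_{\rm bd}$ | density at most $\kappa$ | $h(t,(\log n)^{4/3})/n$ |
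| $\mathcal M_{\rm reg}$ | density between $1/\kappa$ and $\kappa$ | $h(t,\log n)/n$ |

The best earlier bound known to us is the upper bound in the first row. It follows from [KW 89] and the theorem of Rakhlin, Sridharan and Tsybakov on VC-type classes [RST 17, Theorem 3]. Our main contribution is the other two rows. For fixed $t$ they replace $\log n$ by $\log\log n$. They also show that the parametric rate $t/n$ holds exactly when $t$ is at least of order $(\log n)^{4/3}$, respectively $\log n$. The second row is a case of an upper bound valid for every law, which depends only on the mass of $\mu$ near $\pm1$.

Iterated-logarithm rates are known for certain piecewise constant and spline models [GHZ 20], [SHH 20]. Our estimator is Audibert's star procedure [Au 07], and the reduction to a Rademacher process follows [LRS 15]. The new work lies in the entropy estimates and the matching construction. We make no claim about running time.

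Section 2 contains lower bounds on the risk and upper bounds on the local entropy of sparse polynomials. Section 3 converts the latter into risk bounds and ends with the main theorem.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, or constants depending on $\kappa$ where it occurs.

## 2 Lower and Upper Bounds

### 2.1 Lower bounds on the risk

In this subsection $t\le n$, $R=\log n$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We use the sparse Varshamov–Gilbert bound (cf. [Ma 07, Lemma 4.10]). For a suitable absolute $C_0$ and $m\ge C_0k$, it gives $M\ge4$ subsets of $\{1,\dots,m\}$ of size $k$, with pairwise symmetric differences at least $k/2$ and $\log M\gtrsim k\log(m/k)$.

**Lemma 2.** (1) Let $g_1,\dots,g_M\in\mathcal P_t$, $M\ge4$, be bounded by $D$ on $[-1,1]$, with $\|g_a\|_\mu\lesssim1$ and $\|g_a-g_b\|_\mu\gtrsim1$ for $a\ne b$. Then $\mathrm{Risk}(\{\mu\})\gtrsim\min\{(\log M)/n,D^{-2}\}$.

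(2) Let $m\ge C_0k$ and $\|\sum_{j\le m}a_j\varphi_j\|_\mu^2\asymp\sum a_j^2$ for all $a$. If every sum of $k$ distinct $\varphi_j$ lies in $\mathcal P_t$ and is bounded by $D\sqrt k$, then $\mathrm{Risk}(\{\mu\})\gtrsim\min\{\frac kn\log\frac mk,D^{-2}\}$.

PROOF. Let $Y\in\{\pm1\}$ have conditional mean $\alpha g_a(X)$, where $\alpha^2=\min\{c(\log M)/n,D^{-2}\}$. The excess risk is then $\mathbb E\|\hat f-\alpha g_a\|_\mu^2$. The relative entropy of the sample with respect to fair independent labels is at most $n\alpha^2\|g_a\|_\mu^2\le\frac14\log M$ for small $c$. By Fano's inequality, every guess of a uniformly random $a$ fails with probability at least $1/4$. This gives (1). For (2), apply (1) to the sums over the subsets above, divided by $\sqrt k$. □

**Lemma 3.** For uniform $\mu$, $\mathrm{Risk}(\{\mu\})\gtrsim h(t,R)/n$.

PROOF. We first prove the bound $t/n$. For bounded $t$, use four constant functions. Otherwise cut $[-1,1]$ into $m=\lfloor ct\rfloor$ equal intervals and put a tent of height 1 on each. Taking $k=\lfloor m/C_0\rfloor$ gives $e^{\Omega(m)}$ sums of tents at mutual distance $\gtrsim1$. By Jackson's theorem, each is uniformly within $O(c)$ of a polynomial of degree less than $t$. For small $c$, Lemma 2(1) applies.

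Now put $m=\lfloor R/(4\log11)\rfloor$. If $m<C_0t$ we are done. Otherwise let $\varphi_j=11^jx^{(121^j-1)/2}$ for $1\le j\le m$. These even functions have norm 1 and inner products at most $2\cdot11^{-|i-j|}$. Their sums are bounded by $2n^{1/4}$. Lemma 2(2) with $k=t$ completes the proof. □

**Lemma 4.** For $t\ge2$, $\mathrm{Risk}(\mathcal M_{\rm all})\gtrsim h(t,n)/n$.

PROOF. Let $k=\lfloor t/2\rfloor$ and $m=\lceil\sqrt{nk}\rceil$. By Lemma 3 we may assume $m\ge C_0k$. Choose alternately even exponents $\lambda_1<\dots<\lambda_{m+1}$ and points $0<x_1<\dots<x_m<1$ so that $|x_i^{\lambda_j}-\mathbf 1_{i\ge j}|\le1/(4m)$. Let $\mu$ be uniform on these points and $\varphi_j=\sqrt m\,(x^{\lambda_j}-x^{\lambda_{j+1}})$. The $\varphi_j$ are nonnegative on $[-1,1]$, and their sum is at most $\sqrt m$. Apply Lemma 2(2) with $D^2=m/k$. □

A bounded density allows more nearly orthogonal monomials than the uniform one. We arrange them in blocks, and spend half of the $t$ terms on separating the blocks.

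**Lemma 5.** $\mathrm{Risk}(\mathcal M_{\rm bd})\gtrsim h(t,R^{4/3})/n$.

PROOF. By Lemma 3 we may assume that $n$ is large and $\sqrt R\le t\le cR^{4/3}$, with $c$ small. Put
$$A=\lfloor\sqrt t/2\rfloor,\qquad s=R/(100A),\qquad\Delta=30/\sqrt A.$$
Then $R^{1/3}\lesssim s=o(R)$. For $1\le b\le A$ and $0\le j\le s/\Delta$, let $\lambda_{bj}$ be a nearest even integer to $n^{1/8}e^{5bs+j\Delta}$. There are $m\asymp Rt^{1/4}$ pairs $(b,j)$.

Write $x=e^{-u}$. Spread the mass $w_{bj}=n^{-1/2}e^{-2Aj\Delta}$ uniformly over
$$I_{bj}=\{x:\ A\le\lambda_{bj}u\le A+1\},$$
an interval of length at least $n^{-1/4}$. Spread the remaining mass uniformly over $[-3/4,3/4]$. The resulting law $\mu$ has density at most 1.

For each $b$, fix $2A$ distinct even integers $\gamma_{bl}\in[\Gamma_b,2\Gamma_b]$, where $\Gamma_b=n^{1/8}e^{5bs+2s}$. Let $G_{bj}$ be the distribution function of a sum of independent exponential variables with rates $\gamma_{bl}-\lambda_{bj}$, $l\le 2A$. Set
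$$\varphi_{bj}=e^Aw_{bj}^{-1/2}e^{-\lambda_{bj}u}G_{bj}(u).$$
This is an even polynomial in $x$ with exponents $\lambda_{bj}$ and $\gamma_{bl}$, bounded by $n^{0.27}$ on $[-1,1]$. As $2A^2\le t/2$, any $k=\lfloor t/2\rfloor$ of these polynomials have their sum in $\mathcal P_t$.

Choose any point in each $I_{b'j'}$, and consider the matrix of the values $\sqrt{w_{b'j'}}\,\varphi_{bj}$ at these points.

- On the diagonal, $G_{bj}\ge1-O(e^{-s})$ by Markov's inequality. So the entry lies in $[1/4,1]$.
- If $b'=b$ and $y=(j-j')\Delta\ne0$, the entry is at most $2e^{-A(e^y-1-y)}\le2e^{-10|j-j'|}$. Here we used $e^y-1-y\ge\frac13\min(y^2,|y|)$.
- If $b'>b$, then $G_{bj}(u)\le(2\Gamma_bu)^{2A}\le e^{-4As}$. If $b'<b$, then $\lambda_{bj}u\ge Ae^{4s}/2$. In both cases the prefactor is at most $e^{2As}$, so the entry is at most $e^{-As}=n^{-1/100}$.

The off-diagonal row and column sums are below $1/100$, so all singular values lie in $[1/5,2]$. On $[-3/4,3/4]$ the $\varphi_{bj}$ are smaller than any power of $1/n$. Averaging over the chosen points therefore gives $\|\sum a_{bj}\varphi_{bj}\|_\mu^2\asymp\sum a_{bj}^2$. Apply Lemma 2(2) with $D=n^{0.3}$, noting that $m/k\asymp(R^{4/3}/t)^{3/4}$. □

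### 2.2 Upper bounds on the local entropy

Fix a sample of $n\le N$ points, where $N$ exceeds a sufficiently large absolute constant. In this subsection $R=\log N$ and $\tau=N^{-3}$. We identify a function with its vector of sample values and write $\|\cdot\|$ for the Euclidean norm.

A class has *local entropy at most $H$* if, for each $r\ge1/N$, its members of norm at most $r$ can be covered by $e^H$ balls of radius $r/4$.

Let $\mathcal E_k$ be the set of sums of at most $k$ terms $ce^{-\lambda u}$ with real $\lambda\ge0$. The *pseudo-dimension* of a class is the VC dimension of its subgraphs. Apply Descartes' rule to the difference of two functions realizing the two alternating labelings, as in [KW 89]. This shows that the pseudo-dimension is at most $4t$ for $\mathcal P_t$ and at most $2k$ for $\mathcal E_k$.

We often use that there are $e^{O(h(d,m))}$ lists of at most $d$ integers with absolute sum at most $m$.

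**Lemma 6.** Fix $0<\eta\le1/3$. Let $U\subset\mathbb R^n$ be a linear space such that the coordinatewise squares of its elements span a space of dimension at most $m$. Let $\mathcal G$ have pseudo-dimension at most $d$. Suppose that every $g\in\mathcal G$ has $\|g\|\le r$ and satisfies
$$|g-p|\le\eta(|p|+r/\sqrt n)$$
coordinatewise for some $p\in U$. Then $\mathcal G$ is covered by $e^{O_\eta(h(d,m))}$ balls of radius $13\eta r$.

PROOF. By Carathéodory's theorem there are $m'\le m+1$ coordinates and weights $w_i>0$ on them, of sum $n$, such that $\|p\|_*^2:=\sum w_ip_i^2=\|p\|^2$ on $U$. For $g,p$ as above we get $\|p\|\le2r$, so both $\|g-p\|$ and $\|g-p\|_*$ are at most $3\eta r$. Hence $\|g\|_*\le3r$, and $\|g-g'\|_*\le\eta r$ implies $\|g-g'\|\le13\eta r$.

It thus suffices to count the integer vectors $a_i=\lfloor\sqrt{m'w_i}\,g_i/(\eta r)\rfloor$. They satisfy $\sum|a_i|\le4m'/\eta$. Represent each by the set $\{(i,l):l\in\mathbb Z,\ l\le a_i\}$. By Pajor's lemma, a finite set family has no more members than it has shattered sets (cf. [MV 03] for its use with real-valued classes).

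A shattered set has at most $d$ elements $(i,l)$. Some member contains exactly those with $l\ge1$, so $\sum|l|\le4m'/\eta$. There are $e^{O_\eta(h(d,m))}$ such sets. □

With $U=\mathbb R^n$, we see that $\mathcal F_t$ always has local entropy $O(h(t,n))$. To find smaller spaces $U$, we pass to functions with the largest possible number of real zeros. The oscillating function used below is a "snake" in the sense of Karlin [Ka 63].

**Lemma 7.** Let $f\in\mathcal E_k$ and let $I$ be a compact interval. Then $f=g_1-g_2$, where each $g_i\in\mathcal E_k$ satisfies $|g_i|\le|f|+\tau$ on $I$ and has the form $\pm qF$. Here $q$ is monic of degree $k-1$ with all zeros in $I$, and $F$ is the Laplace transform of a nonzero positive measure with compact support in $[0,\infty)$.

PROOF. Let $f$ lie in the span of $e^{-\lambda_1u},\dots,e^{-\lambda_ku}$, with distinct $\lambda_i$, and put $w=|f|+\tau$. Take the error of the best approximation of one exponential by the others in the norm $\sup_I|\cdot|/w$, and normalize it. By Chebyshev's alternation theorem, this function $S$ satisfies $|S|\le w$ and equals $\pm w$ alternately at $k$ points.

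So each of $g_1=(S+f)/2$ and $g_2=(S-f)/2$ has $k-1$ distinct zeros $z_1,\dots,z_{k-1}$ in $I$. With $z_k=u$, it is therefore a nonzero multiple of $\det(e^{-\lambda_iz_j})$. The Harish-Chandra–Itzykson–Zuber formula [IZ 80] states that
$$\det(e^{-\lambda_iz_j})=c(\lambda)\prod_{i<j}(z_j-z_i)\int_{U(k)}\exp\Big(-\sum_{i,j}\lambda_iz_j|V_{ij}|^2\Big)\,dV,$$
where $c(\lambda)\ne0$ and $dV$ is Haar measure. This is the required form. □

We call $[a,ae^s]$, with $a>0$, a *block of width $s$*, and $[a/4,ae^s]$ its *enlargement*.

**Lemma 8.** Let the sample be divided among $B$ consecutive blocks of width $s\ge1$, where $Bs\le T/100$. Consider the vectors that on each block $b$ are coordinatewise within $\tau$ of some $f_b\in\mathcal E_{k_b}$, where $k_b\ge1$, $\sum k_b\le T$, and $|f_b|\le2$ on the enlargement. This class has local entropy
$$O\big(h(T,\ Bs^2+B^2sR/T)\big).$$

PROOF. Apply Lemma 7 on each enlargement. We first study one resulting function $g=\pm qF\in\mathcal E_k$ on one block $[a,ae^s]$. The function $\psi(u)=\log(F(a/2)/F(u))$ is concave and nondecreasing, and $|F(\zeta)|\le F(\operatorname{Re}\zeta)$.

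By Chebyshev's bound for monic polynomials, $|q|\ge(a/16)^{k-1}$ somewhere in $[a/4,a/2]$. As $|g|\le3$ there, $|g|\le3(16e^s)^ke^{-\psi}$ on the block. So for some $A\lesssim ks+R$ we have $|g|\le\tau$ wherever $\psi\ge A$ on the block.

Put $\theta=s/\lceil T/B\rceil\le1/100$ and $u_j=ae^{j\theta}$. Divide the block into cells $[u_j,u_{j+1}]$, of lengths $\ell_j$. Call a cell *live* if $\psi(u_j)<A$. The live cells form an initial segment. For each of them set
$$\rho_j=1+\sum_{q(z)=0}\frac{\ell_j^2}{\ell_j^2+(z-u_j)^2}+\ell_j\big(\psi'(u_{j-3})-\psi'(u_{j+3})\big).$$
We claim that
$$\sum_j\rho_j\lesssim T/B+k(1+\theta s)+\theta A.\tag{1}$$

A fixed zero $z$ contributes $O(1)$ in total from the cells with $u_j\le2z$. It contributes $O(\theta^2)$ from each of the at most $s/\theta$ other cells.

If a live cell exists, concavity gives $\psi'(u_{-3})\lesssim A/a$. Summation by parts then bounds the sum of the last terms by
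$$O(\theta A)+\sum_{j\ge6}(\ell_j-\ell_{j-6})\psi'(u_{j-3})\lesssim\theta A+\theta\sum_{j\ge6}\big(\psi(u_{j-3})-\psi(u_{j-4})\big)\lesssim\theta A.$$
This proves (1).

*Approximation on a live cell.* Call a zero *near* if $|z-u_j|\le4\ell_j$, and *far* otherwise. There are $O(\rho_j)$ near zeros. Put
$$G_j(\zeta)=F(\zeta)\prod_{z\text{ far}}(\zeta-z),\qquad\sigma_j=\frac{G_j'(u_j)}{G_j(u_j)}=\sum_{z\text{ far}}\frac1{u_j-z}-\psi'(u_j).$$
Let $\nu_j=\lfloor\ell_j\sigma_j\rfloor$ and
$$Q_j(\zeta)=e^{-\nu_j(\zeta-u_j)/\ell_j}\,G_j(\zeta)/G_j(u_j).$$

On the disc $|\zeta-u_j|\le2\ell_j$ we have $\operatorname{Re}\zeta\in[u_{j-3},u_{j+3}]$. Use $\log(1+y)=y+O(|y|^2)$ for the far zeros, and concavity of $\psi$ for $F$. This gives $|Q_j|\le e^{C\rho_j}$ on the disc and $Q_j\ge e^{-C\rho_j}$ on the cell.

Fix $\eta=1/250$. By Cauchy's estimate, a Taylor polynomial of degree $O(\rho_j)$ approximates $Q_j$ on the cell with relative error $\eta/2$. Restoring the near zeros gives
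$$|g-p|\le\eta|p|,\qquad p(u)=e^{\nu_ju/\ell_j}\cdot(\text{a polynomial of degree}<d_j),\qquad d_j\lesssim\rho_j.$$
On the remaining cells take $p=0$ and $d_j=0$.

*Counting the spaces.* We have $|\nu_0|\lesssim k+\theta A$. For consecutive live cells,
$$|\nu_{j+1}-\lfloor e^\theta\nu_j\rfloor|\le\ell_{j+1}|\sigma_{j+1}-\sigma_j|+O(1)\lesssim\rho_j.$$
Indeed, a zero that is far for both cells contributes $O(\ell_j^2/(z-u_j)^2)$. A zero that is far for exactly one contributes $O(1)$ and lies within $6\ell_j$ of $u_j$.

Over all blocks, record the $k_b$, the $d_j$, the initial values $\nu_0$ and the above differences. By (1) and $\theta\le Bs/T$, this is a list of $O(T)$ integers with absolute sum $O(m)$, where
$$m=T+Bs^2+B^2sR/T.$$
There are $e^{O(h(T,m))}$ lists. Each determines a linear space containing the piecewise approximant $p$, and the squares of this space span a space of dimension $O(m)$. For a fixed list, the piecewise functions $g$ have pseudo-dimension at most $2T$.

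Finally, a vector of our class with norm at most $r$, where $r\ge1/N$, is within $\tau\sqrt n$ of a difference of two such functions $g$, each of norm at most $2r$. Since $\tau\le2\eta r/\sqrt n$, Lemma 6 covers all these $g$ by $e^{O(h(T,m))}$ balls of radius $26\eta r$. Take differences of centers, and note that $52\eta r+\tau\sqrt n\le r/4$. □

We next show that each block sees only a small share of the $t$ terms. By the classical Müntz distance formula (cf. [BE 95]), the distance in $L^2[0,1]$ from $x^\lambda$ to the span of other powers $x^{\lambda'}$ is $(2\lambda+1)^{-1/2}\prod|\lambda-\lambda'|/(\lambda+\lambda'+1)$. Hence the coefficients of $f\in\mathcal P_t$ satisfy
$$|c_\lambda|\le(2\lambda+2)^t\|f\|_{L^2[0,1]}.\tag{2}$$
Since $2\lambda+2\le4^\lambda$ for $\lambda\ge1$, it follows that
$$|f(e^{-u})-f(0)|\le2e^{-u/2}\qquad(f\in\mathcal F_t,\ u\ge3t).\tag{3}$$

**Lemma 9.** Let $R\le t\le N$, $s\ge3\log t$ and $a\ge1/N$. Let $f\in\mathcal F_t$ have $K$ exponents in $[e^{-4s}/a,e^s/a]$. Then on $[a/4,ae^s]$ the function $f(e^{-u})$ is within $\tau/2$ of a member of $\mathcal E_k$, with $k\lesssim1+K+R/s$.

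PROOF. For an exponent $\lambda>e^s/a$, put $y=\lambda a\ge t^3$. By (2), its term is at most $(4Ny)^te^{-y/4}\le e^{-y/8}$. We discard these terms at a total cost below $\tau/6$.

Choose $\sigma\in[e^{-3s}/a,2e^{-3s}/a]$ at distance at least $\sigma/(8t)$ from all exponents. Keep the at most $K$ remaining terms with $\lambda>\sigma$. It remains to treat $f(0)+\varphi$, where $\varphi(u)=\sum_{0<\lambda<\sigma}c_\lambda e^{-\lambda u}$.

With $\lambda$ running over all positive exponents of $f$, put
$$\Phi(\zeta)=\sum\frac{c_\lambda}{\zeta+\lambda},\qquad\beta(\zeta)=\prod\frac{\zeta-\lambda}{\zeta+\lambda}.$$
By (3) and Plancherel's theorem, $\Phi$ has norm $O(\sqrt t)$ in the Hardy space $H^2$ of the right half-plane. The function $\Phi/\beta$ has the same norm in $H^2$ of the left half-plane.

On $|\zeta|=\sigma$, a factor of $\beta$ has modulus at most $17t$ if $\lambda\in[\sigma/t,\sigma t]$, and at most $(t+1)/(t-1)$ otherwise. Therefore on this circle
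$$|\Phi(\zeta)|\lesssim(17t)^K\sqrt{t/|\operatorname{Re}\zeta|}.$$
It follows that
$$|\varphi^{(j)}(0)|=\Big|\frac1{2\pi i}\oint_{|\zeta|=\sigma}\zeta^j\Phi(\zeta)\,d\zeta\Big|\lesssim\sigma^j(17t)^K\sqrt{t\sigma}\le\sigma^jNe^{sK}.$$
As $\sigma u\le e^{-s}$, the first $d=O(1+K+R/s)$ Taylor terms approximate $f(0)+\varphi$ within $\tau/6$. A polynomial of degree less than $d$ is a uniform limit of members of $\mathcal E_d$ on our interval: replace $u$ by $(1-e^{-\epsilon u})/\epsilon$. □

**Lemma 10.** On a sample in $[0,1-1/N]$, the class $\mathcal F_t$ has local entropy $O(h(t,R^{4/3}))$.

PROOF. For $t>N$, the bound $O(h(t,n))$ suffices. Let $t\le N$ and $x=e^{-u}$, so that $u\ge1/N$.

Suppose $t\le R^{6/5}$. By (2), $|f(e^{-\zeta})|\le e^{O(tR)}$ for $\operatorname{Re}\zeta\ge1/(2N)$. Cover $[1/N,N^2]$ by $O(R)$ intervals $[a,2a]$ with $a\ge1/N$. On each, the Taylor polynomial of degree $O(tR)$ at the midpoint has error at most $\tau$. Beyond $N^2$ a constant suffices, by (3). Lemma 6 with $m=O(tR^2)$ gives local entropy $O(t\log R)=O(h(t,R^{4/3}))$.

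Suppose $t>R^{6/5}$. Move all sample points with $u>N^2$, including $x=0$, to $u=N^2$. By (3), this changes each value by less than $\tau/2$. Cover $[1/N,N^2]$ by $B=\lceil3R/s\rceil$ blocks of width
$$s=R/\sqrt t+3\log t.$$
Then $Bs\lesssim R\le t^{5/6}$ and $B\lesssim R/s\le\sqrt t$. Each exponent is counted in Lemma 9 for $O(1)$ blocks, so
$$\sum k_b\lesssim B+t+BR/s\lesssim t.$$
Lemma 8 applies with $T\asymp t$, and
$$Bs^2+B^2sR/T\lesssim R^2/\sqrt t+R\log t\lesssim R^2/\sqrt t+t.$$
The local entropy is thus $O\big(t\log(2+(R^{4/3}/t)^{3/2})\big)$, as claimed. □

For Lebesgue measure, it is enough to know each exponent up to a factor of two.

**Lemma 11.** For $D\ge2$, the members of $\mathcal P_t$ of degree at most $D$ in the unit ball of $L^2[0,1]$ are covered by $e^{O(h(t,\log D))}$ balls of radius $1/4$ in that space.

PROOF. The map $\sum c_jx^{\lambda_j}\mapsto\Phi(\zeta)=\sum c_j/(\zeta+a_j)$, with $a_j=\lambda_j+\frac12$, is an isometry into $H^2$ of the right half-plane. Let $b_j$ be the integer power of two with $b_j\le a_j<2b_j$. There are $e^{O(h(t,\log D))}$ possible multisets $\{b_j\}$.

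Write $\beta_a(\zeta)=(\zeta-a)/(\zeta+a)$ and $\Theta=\prod_j\beta_{b_j}^M$, where $M$ is a large absolute integer. The orthogonal complement $W$ of $\Theta H^2$ has dimension at most $Mt$. So it suffices to prove $\operatorname{dist}(\Phi,W)\le1/8$.

Let $\Gamma$ be the boundary of the union of the discs $|\zeta-\frac32b_j|\le b_j$. The function $\tilde\Phi(\zeta)=\Phi(-\zeta)\prod\beta_{a_j}(\zeta)$ lies in the unit ball of $H^2$. By Cauchy's formula, with $G$ ranging over that ball,
$$\operatorname{dist}(\Phi,W)=\sup_G\Big|\sum_jc_j(\Theta G)(a_j)\Big|=\sup_G\frac1{2\pi}\Big|\oint_\Gamma\tilde\Phi\,G\,\frac{\Theta}{\prod\beta_{a_j}}\,d\zeta\Big|.$$

On $\Gamma$ we have $|\beta_{a_j}|\ge1/9$. Also $1-|\beta_a|^2=4a\operatorname{Re}\zeta/|\zeta+a|^2$ has comparable values for $a=a_j$ and $a=b_j$. Hence $|\beta_{a_j}|\ge|\beta_{b_j}|^C$. Each point of $\Gamma$ lies on one of the circles, and there the corresponding $|\beta_{b_j}|$ is at most $1-c$. So the quotient in the integral is at most $(1-c)^{M-C}$.

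The part of $\Gamma$ with $\operatorname{Re}\zeta\le\ell$ has length $O(\ell)$ for every $\ell$. Carleson's embedding theorem (cf. [Ga 81]) therefore gives $\int_\Gamma|G|^2|d\zeta|\lesssim\|G\|_{H^2}^2$, and likewise for $\tilde\Phi$. By Cauchy–Schwarz, the distance is at most $1/8$ for large $M$. □

## 3 Approximating Polynomial Regression at the Optimal Rate

Let $P$ denote expectation, $P_n$ the sample mean, and $L_n(f)=P_n(f(X)-Y)^2$. Fix an enumeration of the polynomials in $\mathcal F_{2t}$ with rational coefficients. Our estimator $\hat f$ is the first one that satisfies
$$L_n(\hat f)+\tfrac19P_n(\hat f-f)^2\le L_n(f)+1/n\qquad\text{for all }f\in\mathcal F_t.\tag{4}$$

The star procedure shows that one exists. Let $v$ minimize $L_n$ over the closure $K$ of the sample vectors of $\mathcal F_t$. Let $\hat v$ minimize $L_n$ over all segments $[v,w]$, $w\in K$. Put $\Delta_w=L_n(w)-L_n(\hat v)$, so that $\Delta_w\ge\Delta_v$. The projection inequality gives $P_n(v-\hat v)^2\le\Delta_v$, and comparison with the midpoint gives $P_n(v-w)^2\le4\Delta_w$. Thus $P_n(w-\hat v)^2\le9\Delta_w$, and we only need to approximate $\hat v$.

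Let $\varepsilon_i$ be independent random signs and $c_0=1/324$. For $J\subset[-1,1]$ define
$$\Omega(J)=\mathbb E\sup_{g\in\mathcal F_{3t}}\sum_{X_i\in J}\big(\varepsilon_ig(X_i)-c_0g(X_i)^2\big),$$
$$\Omega^*(J)=\mathbb E\sup_{g\in\mathcal F_{3t}}\Big(\sum_{X_i\in J}\varepsilon_ig(X_i)-\tfrac12c_0n\|g\|_\mu^2\Big).$$
The next lemma is the argument of [LRS 15], with a population term retained.

**Lemma 12.** For every finite Borel partition $\{J\}$ of $[-1,1]$, the excess risk of $\hat f$ is at most $(1+36\sum_J\Omega(J))/n$. For up to two of the sets, $\Omega$ may be replaced by $\Omega^*$.

PROOF. Fix $f\in\mathcal F_t$, and put $\xi=f(X)-Y$ and $\ell_g=\frac{19}{18}g^2+2\xi g$. With $g=\hat f-f\in2\mathcal F_{3t}$, inequality (4) gives
$$L(\hat f)-L(f)\le\tfrac1n+(P-P_n)\ell_g-\tfrac1{36}(P+P_n)g^2-\tfrac1{36}Pg^2.$$
Take the supremum over $g\in2\mathcal F_{3t}$. By Jensen's inequality we may replace the first two occurrences of $P$ by the mean over an independent sample. Exchanging the two samples' points at random bounds the expectation by
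$$\frac1n+2\,\mathbb E\sup_g\Big(\frac1n\sum\varepsilon_i\ell_g(X_i,Y_i)-\frac1{72}(P_n+P)g^2\Big).$$
The map $y\mapsto\frac{19}{18}y^2+2\xi y$ is 9-Lipschitz on $[-2,2]$. The contraction principle, which allows an additive term depending on $g$, replaces $\ell_g$ by $9g$. Now rescale $g$ by 2 and split the sum along the partition. □

**Lemma 13.** If $\mathcal F_{2k}$ has local entropy at most $H$ on a sample of size at most $N$, where $H\ge1$, then
$$\mathbb E_\varepsilon\sup_{g\in\mathcal F_k}\big(\langle\varepsilon,g\rangle-c_0\|g\|^2\big)\lesssim H.$$

PROOF. Since $(g-g')/2\in\mathcal F_{2k}$, any subset of $\mathcal F_k$ within distance $\rho\ge2/N$ of one of its members is covered by $e^H$ balls of radius $\rho/2$ centered in the subset. For $r\ge1$, iteration gives $2^{-j}r$-nets of size $e^{jH}$ for $\{g\in\mathcal F_k:\|g\|\le r\}$. Stop once the radius is at most $N^{-1/2}$. The remainder changes $\langle\varepsilon,g\rangle$ by at most 1.

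Chaining shows that $Z(r)=\sup_{\|g\|\le r}\langle\varepsilon,g\rangle$ satisfies
$$(\mathbb EZ(r)^4)^{1/4}\lesssim1+\sum_j2^{-j}r\sqrt{jH}\lesssim r\sqrt H.$$
Put $r_j=2^j\sqrt H$. The ball of radius $r_0$ contributes $O(H)$. The shell $r_{j-1}<\|g\|\le r_j$ contributes at most
$$\mathbb E(Z(r_j)-c_0r_j^2/4)_+\lesssim r_j^{-6}\,\mathbb EZ(r_j)^4\lesssim4^{-j}H.$$
Sum over $j$. □

**Lemma 14.** Let $\mu\in\mathcal M_{\rm reg}$, let $n$ be large, and put $R=\log n$ and $\delta=R^5/n$. If $t\le R^2$, then $\Omega^*([\delta,1-\delta])\lesssim h(t,R)$.

PROOF. Put $J=[\delta,1-\delta]$ and $H=h(t,R)\lesssim R^2$. Let $Z$ be the supremum of $\sum_{X_i\in J}\varepsilon_ig(X_i)$ over $g\in\mathcal P_{3t}$ with $\|g\|_{L^2[0,1]}\le1$. The lower density bound gives $\Omega^*(J)\lesssim\mathbb EZ^2/n$.

Let $b=1-\delta/2$. By (2), deleting the terms of degree above $n^2$ changes $g$ by at most $1/n$ on $[0,b]$. At a cost of 1, we may therefore pass to polynomials of degree at most $n^2$ and norm at most 2 in $L^2[0,b]$. Apply Lemma 11, rescaled to $[0,b]$, to their differences and iterate as in Lemma 13. This gives $2^{-j}$-nets of size $e^{O(jH)}$ for all $j\ge1$.

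We bound the increments pointwise by a shift argument of Borwein and Erdélyi [BE 00]. For a span of $k$ exponentials, the diagonal of the reproducing kernel in $L^2[0,\rho]$ has mean $k/\rho$, so it is at most $k/\rho$ somewhere. By translation invariance, every $G$ in the span satisfies
$$G(u)^2\le\frac k\rho\int_{u-\rho}^{u+\rho}G^2.$$
Use this for $G(u)=e^{-u/2}g(e^{-u})$ with $g\in\mathcal P_{6t}$. Take $\rho=1/2$ if $e^{-u}\le1/2$, and $\rho=\delta/2$ otherwise. We obtain
$$\sup_Jg^2\lesssim(t/\delta)\|g\|_{L^2[0,b]}^2\lesssim(n/H)\|g\|_{L^2[0,b]}^2.$$
An increment at level $j$ thus has variance $O(4^{-j}n)$ and summands bounded by $O(2^{-j}\sqrt{n/H})$. Bernstein's inequality and chaining give
$$(\mathbb EZ^2)^{1/2}\lesssim1+\sum_{j\ge1}2^{-j}\big(\sqrt{njH}+jH\sqrt{n/H}\big)\lesssim\sqrt{nH}.\qquad\square$$

We can now prove the main result.

**Theorem 15.** *Let $1\le t\le n$ and $n\ge2$. The estimator $\hat f\in\mathcal F_{2t}$ defined by (4), which uses only $t$ and the sample, has the following properties.*

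*(1) For every law of $(X,Y)$ on $[-1,1]^2$ and every $N\ge n$ with $\mu\{1-1/N<|x|<1\}\le1/n$,*
$$\mathbb EL(\hat f)-\inf_{f\in\mathcal F_t}L(f)\le C\,\frac tn\log\Big(2+\frac{\min\{n,(\log N)^{4/3}\}}t\Big),$$
*where $C$ is absolute. Such an $N$ exists for every $\mu$.*

*(2) With constants depending only on $\kappa\ge2$,*
$$\mathrm{Risk}(\mathcal M_{\rm bd})\asymp\frac tn\log\Big(2+\frac{(\log n)^{4/3}}t\Big),\qquad\mathrm{Risk}(\mathcal M_{\rm reg})\asymp\frac tn\log\Big(2+\frac{\log n}t\Big).$$
*For $t\ge2$, also $\mathrm{Risk}(\mathcal M_{\rm all})\asymp\frac tn\log(2+\frac nt)$. The estimator $\hat f$ attains all three rates.*

PROOF. The lower bounds are Lemmas 3, 4 and 5. For the upper bounds we may assume that $n$ is large, since the excess risk is at most 4.

Lemmas 6, 12 and 13 give the bound $O(h(t,n)/n)$ for every law. A suitable $N$ exists because the sets $\{1-1/N<|x|<1\}$ decrease to the empty set. By Lemmas 10 and 13 and reflection, both $[0,1-1/N]$ and $[-1+1/N,0)$ have $\Omega\lesssim h(t,(\log N)^{4/3})$. Each of the points $\pm1$ has $\Omega\le1/(4c_0)$, by maximizing a quadratic. The remaining set contains at most one example in expectation, so it has $\Omega\le1$. Lemma 12 proves (1). Taking $N=2\kappa n$ gives the bound for $\mathcal M_{\rm bd}$.

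Let $\mu\in\mathcal M_{\rm reg}$ and $R=\log n$. If $t\le\sqrt R$ or $t\ge R^2$, then $h(t,R^{4/3})\asymp h(t,R)$ and we are done. Otherwise put $\delta=R^5/n$ and cut $[0,1]$ at $1/n$, $\delta$, $1-\delta$ and $1-1/n$.

The two outer pieces have $\Omega\le\kappa$. The middle piece is handled by Lemma 14. In the variable $u=-\log x$, the other two lie in $[1,R]$ and $[1/n,2\delta]$, so each lies in one block of width $s=\log(2R^5)$. Lemma 8, with $N=n$, $B=1$ and $T=6t$, bounds the local entropy of $\mathcal F_{6t}$ on these pieces by
$$O\big(h(t,\ s^2+sR/t)\big)=O(h(t,R)).$$
Lemma 13 gives the same bound for $\Omega$. Treat $[-1,0)$ by reflection and apply Lemma 12. □

## References

[Au 07] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, NIPS 2007.

[BE 95] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[BE 00] P. Borwein, T. Erdélyi, Pointwise Remez- and Nikolskii-type inequalities for exponential sums, Math. Ann. 316 (2000).

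[Ga 81] J. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[GHZ 20] C. Gao, F. Han, C.-H. Zhang, On estimation of isotonic piecewise constant signals, Ann. Statist. 48 (2020).

[IZ 80] C. Itzykson, J.-B. Zuber, The planar approximation II, J. Math. Phys. 21 (1980).

[Ka 63] S. Karlin, Representation theorems for positive functions, J. Math. Mech. 12 (1963).

[KW 89] M. Karpinski, T. Werther, VC dimension and learnability of sparse polynomials and rational functions, CS-Report 8537, University of Bonn, 1989. Journal version: SIAM J. Comput. 22 (1993).

[LRS 15] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, COLT 2015.

[Ma 07] P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.

[MV 03] S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension, Invent. Math. 152 (2003).

[RST 17] A. Rakhlin, K. Sridharan, A. Tsybakov, Empirical entropy, minimax regret and minimax risk, Bernoulli 23 (2017), 789–824.

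[SHH 20] Y. Shen, Q. Han, F. Han, On a phase transition in general order spline regression, arXiv:2004.10922.
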